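\documentclass[10pt,onecolumn,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ind}{\mathds{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{Random variate generation beyond Riemann integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Devroye and Gravel adapted the rejection method to the random bit model by
means of an oracle for the infimum and supremum of the density over rectangles.
Their algorithm requires Riemann integrability. We determine how far this
condition can be relaxed for bounded densities on $[0,1]^d$. Among algorithms
that remain correct on Riemann-integrable densities, a density can be generated
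to every accuracy $\epsilon$ if and only if its lower or its upper Darboux
integral equals one. In that case, the expected number of bits can be kept
within $5+o(1)$ of the universal lower bound. The finite bound on the expected
number of oracle calls does not extend. Fix $0<\alpha<1$, and consider the
densities whose lower (respectively, upper) Riemann sums at mesh $2^{-k}$ are
within $O(2^{-\alpha k})$ of one. We give an algorithm whose number of calls has
finite moments of all orders below $(d+\alpha)/(2d)$. For $\epsilon<1/16$, we
show that every algorithm for this class has an infinite moment of order
$(d+\alpha)/(2d)$, and thus an infinite mean, on some member of the class.
\end{abstract}

\section{Introduction}

This paper is about the limits of random variate generation from fair bits when
the density is known only through its extreme values on rectangles. The model is
due to Devroye and Gravel \cite{DG}. Their quadtree version of von Neumann's
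method produces an $\epsilon$-approximation for every Riemann-integrable density
on $[0,1]^d$. When the gaps between the upper and lower dyadic Riemann sums are
summable, it uses $d\log_2(1/\epsilon)+O(1)$ bits and $O(1)$ oracle calls on
average. They also show that it fails for the uniform density on a Cantor set of
positive measure. They conjecture that their oracle admits no rejection algorithm
beyond the Riemann-integrable case, and leave the existence of a universally
valid method open.

We settle the matter for bounded densities on the cube, and for all algorithms
that use this oracle and remain correct on Riemann-integrable densities. No
universal method exists, but the true boundary lies beyond Riemann integrability.
It is necessary and sufficient that \emph{one} of the two Darboux integrals be
equal to one (section \ref{sect:which}). In particular, the Cantor example can be
generated, with a nearly optimal number of bits. The gain comes entirely from the
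knowledge that $\int f=1$. For algorithms that must also accept unnormalized
densities, the conjecture is true.

Our main result is the price of this extension. Suppose that the Riemann sums on
one given side converge at the rate $2^{-\alpha k}$, with $0<\alpha<1$. If those
on the other side did too, the expected number of oracle calls in \cite{DG} would
be finite. With one side only and $\epsilon<1/16$, the number of calls can have a
finite moment of order $s>0$ throughout the class if and only if
\[
s<\frac12+\frac{\alpha}{2d}.
\]
The algorithm (section \ref{sect:alloc}) replaces rejection by a matching of
supply and demand on stratified samples. The lower bound (section
\ref{sect:lower}) holds against every algorithm for the class, and the hard
densities are uniform on a closed set or on an open set.

Later work on the cost of rejection includes the bit bounds of Langevin and
Waese-Perlman \cite{LW} for monotone densities, and the query bounds of Chewi et
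al.\ \cite{Chewi} and Zhang \cite{Zhang} for finite distributions. Draper, Harris
and Saad \cite{DHS} sample from probabilities that are known through arbitrarily
good approximations. We know of no earlier treatment of densities that are not
Riemann-integrable in the present model, apart from the example in \cite{DG}.
Several of our tools are borrowed. That one-sided approximations of a probability
measure yield two-sided ones is standard in computable measure theory (see Hoyrup
and Rojas \cite{HR}). The matching follows the extra head schemes of Liggett
\cite{Liggett} and Holroyd and Peres \cite{HP}, in a dyadic form reminiscent of
Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. It is run on linearly scrambled points
(Matou\v{s}ek \cite{Mat}), whose variance is that of stratified sampling (Haber
\cite{Haber}, Owen \cite{Owen}). Huber \cite{Huber} derived a lower bound for an
exact sampler, the linear Bernoulli factory, from the difficulty of a statistical
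problem, and one step of our lower bound is in that spirit.

\section{The model}\label{sect:model}

By a density we mean a bounded Borel function $f\ge0$ on $[0,1]^d$ with integral
one. We write $\mu$ for its probability measure, $C=\sup f$, and $\lambda$ for
Lebesgue measure. Distances are in the $L_\infty$ norm, and $E^\epsilon$ is the
closed $\epsilon$-neighborhood of $E$. A rectangle is a closed axis-parallel box
in $[0,1]^d$, possibly degenerate.

At each step, an algorithm reads a fair bit, or calls the oracle on a rectangle
$R$ and receives $\inf_Rf$ and $\sup_Rf$, or halts with an output in
$\mathbb{R}^d$. Each step is a function of the bits and answers seen so far, and
computation is free. Let $T$ be the number of bits and $N$ the number of calls,
with $N=\infty$ on runs that do not halt. Given $\epsilon>0$, the algorithm
\emph{solves} $f$ if it halts almost surely and its output can be coupled with a
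random variable of density $f$ so that the two are at distance at most $\epsilon$.
Devroye and Gravel \cite{DG0} proved that in that case
\begin{equation}\label{eq:universal}
\EE(T)\ge\mathcal{E}(f)+d\log_2\frac1{2\epsilon},
\qquad\text{where }\mathcal{E}(f)=\int f\log_2\frac1f .
\end{equation}

The closed dyadic cubes of side $2^{-k}$ are said to have level $k$. Let $Q_k(x)$
be the one containing $x$, which is unique for almost all $x$, and put
\[
\ell_k(x)=\inf_{Q_k(x)}f,\qquad u_k(x)=\sup_{Q_k(x)}f,\qquad
e_k^-=1-\int\ell_k,\qquad e_k^+=\int u_k-1 .
\]
Almost everywhere, $\ell_k\uparrow f_*$ and $u_k\downarrow f^*$, where $f_*$ and
$f^*$ are the lower and upper semicontinuous envelopes of $f$. The integrals of
$f_*$ and $f^*$ are the Darboux integrals of $f$. Define
\[
\DD^\pm=\{f:\ e_k^\pm\to0\},\qquad
\DD^\pm_\alpha=\{f:\ e_k^\pm=O(2^{-\alpha k})\}.
\]
Thus $\DD^-$ and $\DD^+$ consist of the densities that are, respectively, lower
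and upper semicontinuous at almost every point. Their intersection is the class
of Riemann-integrable densities.

The lower bounds require some guarantee from the algorithm, for otherwise $f$
could be built into it. We ask for little. Call $f$ \emph{regular} if
$e_k^-+e_k^+=O(k2^{-k})$, and call an algorithm \emph{$\epsilon$-valid} if it
solves every regular density. This covers every algorithm that solves all
Riemann-integrable densities, and every algorithm that solves all members of
$\DD^-_\alpha$, or all members of $\DD^+_\alpha$, for some $\alpha<1$.

Validity constrains an algorithm on every input, even one whose integral is not
one.

\begin{lemma}\label{lem:consistent}
Run an $\epsilon$-valid algorithm with the oracle of a bounded Borel function
$\varphi\ge0$. Let $E$ be a closed set and let $g$ be a density.
\begin{enumerate}
\item[(i)] Let $\mathcal{R}$ be a finite family of rectangles that includes
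$[0,1]^d$, and set
\[
\ell(x)=\max_{R\in\mathcal{R}:\,x\in R}\ \inf_R\varphi,\qquad
u(x)=\min_{R\in\mathcal{R}:\,x\in R}\ \sup_R\varphi .
\]
If $\ell\le g\le u$ almost everywhere, then the probability of halting with an
output in $E$, after calls to members of $\mathcal{R}$ only, is at most
$\int_{E^\epsilon}g$.
\item[(ii)] If $\varphi_*\le g\le\varphi^*$ almost everywhere, then the
probability of halting with an output in $E$ is at most $\int_{E^\epsilon}g$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:consistent}]
Take a finite product grid whose hyperplanes contain all faces of the members of
$\mathcal{R}$. Then $\ell$ and $u$ are constant on each open cell. For each
$R\in\mathcal{R}$, choose two sequences in $R$ along which $\varphi$ tends to
$\inf_R\varphi$ and to $\sup_R\varphi$. By compactness, we may assume that each
sequence converges and that its $i$-th term is within $2^{-i}$ of its limit. Let
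$g'$ equal $\varphi$ on the hyperplanes and at the terms of these sequences.
Elsewhere, let it equal the average of $g$ over the cell.

Then $g'$ is a density, and $\ell\le g'\le u$ everywhere. Hence $g'$ and
$\varphi$ have the same infimum and supremum on each $R\in\mathcal{R}$. Moreover,
$g'$ is constant on all but $O(2^{(d-1)k}+k)$ cubes of level $k$, so it is
regular. The runs in question are also runs on $g'$, and their probability is
therefore at most $\int_{E^\epsilon}g'$. As the mesh tends to zero, $g'\to g$ in
$L_1$. This proves (i).

For any $\mathcal{R}$, we have $\ell\le\varphi_*$ and $\varphi^*\le u$ off the
faces of its members. There are only countably many halting runs on $\varphi$, so
(ii) follows from (i) by letting $\mathcal{R}$ increase.
\end{proof}

\section{The densities that can be generated}\label{sect:which}

Let $A_1,\ldots,A_n$ be the cells of the grid of side $2\epsilon$ that cover
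$[0,1]^d$. Set $p_i=\mu(A_i)$ and $F_i=p_1+\cdots+p_i$. With $2^{dk}$ calls, we
learn $\ell_k$ and $u_k$, and thus also $e_k^-$ and $e_k^+$. Integrating $\ell_k$
over $A_1\cup\cdots\cup A_i$ gives $F_i$ to within $e_k^-$, and integrating $u_k$
gives it to within $e_k^+$. Either estimate can drive the interval method of Han
and Hoshi \cite{HH}.

\begin{algorithm}[h!]
\caption{Inversion from one-sided Riemann sums}\label{alg:inv}
\begin{algorithmic}[1]
\STATE $J\leftarrow[0,1]$
\FOR{$t=0,1,2,\ldots$}
\STATE Scan the levels $k=0,1,\ldots$ until $\min(e_k^-,e_k^+)\le2^{-t}$.
\STATE Compute $\tilde F_0,\ldots,\tilde F_n$ with $|\tilde F_i-F_i|\le2^{-t}$.
\IF{$J\subseteq[\tilde F_{i-1}+2^{-t},\,\tilde F_i-2^{-t}]$ for some $i$}
\RETURN the center of $A_i$
\ENDIF
\STATE Read a bit and replace $J$ by the corresponding half of $J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:which}
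Let $f$ be a bounded density on $[0,1]^d$.
\begin{enumerate}
\item[(i)] If $f\in\DD^-\cup\DD^+$, then Algorithm \ref{alg:inv} solves $f$ for
every $\epsilon>0$, and as $\epsilon\downarrow0$,
\[
\EE(T)\le\mathcal{E}(f)+d\log_2\frac1{2\epsilon}+5+o(1).
\]
\item[(ii)] If $f\notin\DD^+$, then as $\epsilon\downarrow0$, uniformly over all
$\epsilon$-valid algorithms,
\[
\PP\{\text{the algorithm halts on $f$}\}\le\int f_*+o(1).
\]
In particular, if $f\notin\DD^-\cup\DD^+$ and $\epsilon$ is small enough, then no
$\epsilon$-valid algorithm solves $f$.
\end{enumerate}
\end{theorem}

\begin{remark}
The Cantor example of \cite{DG} is uniform on a closed set, so it belongs to
$\DD^+$. For a density outside $\DD^-\cup\DD^+$, take the uniform density on the
union of a Cantor set of positive measure in $[0,1/2]$ and the complement of
another such set in $[1/2,1]$. The bound in (ii) is attained by the algorithm of
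the next section.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:which}]
Let $U$ be the uniform random variable whose binary digits are the bits. If the
algorithm returns the center of $A_i$, then $U\in[F_{i-1},F_i]$. Conversely, it
halts after at most $t$ bits if $U$ lies in such an interval at distance at least
$3\cdot2^{-t}$ from both ends. So $A_i$ is chosen with probability $p_i$, and
\[
\EE(T)\le\sum_i\sum_{t\ge0}\min(p_i,6\cdot2^{-t})
\le\sum_ip_i\Big(\log_2\frac6{p_i}+2\Big)\le\sum_ip_i\log_2\frac1{p_i}+5 .
\]
The last sum equals $\mathcal{E}(f_\epsilon)+d\log_2(1/(2\epsilon))$, where
$f_\epsilon$ is obtained by averaging $f$ over the cells. For $\epsilon\le1$, the
functions $f_\epsilon$ are bounded by $C$ and vanish outside a fixed bounded set.
They tend to $f$ in $L_1$, so $\mathcal{E}(f_\epsilon)\to\mathcal{E}(f)$. This
proves (i).

For (ii), fix $h=2^{-k}$ with $C(3h)^d\le\int f^*-1$, and let $\epsilon\le h$.
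Let $Q$ be a cube of level $k$. The function that equals $f_*$ on $Q^\epsilon$
and $f^*$ elsewhere has integral at least one, while $\int f_*\le1$. Some convex
combination of these two functions is thus a density $g$ with $f_*\le g\le f^*$
and $g=f_*$ on $Q^\epsilon$. By Lemma \ref{lem:consistent}, the output falls in
$Q$ with probability at most $\int_{Q^\epsilon}f_*$. To cover outputs outside the
unit cube, note that the same bound holds, with $Q^{2\epsilon}$ in place of
$Q^\epsilon$, for outputs in $Q^\epsilon$ when $\epsilon\le h/2$, and that no
output is farther than $\epsilon$ from the unit cube. Summing over $Q$, the
halting probability is at most
\[
\sum_Q\int_{Q^{2\epsilon}}f_*\le\int f_*+C\big((1+4\epsilon/h)^d-1\big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:unnormalized}
Suppose that an algorithm must also be correct when its oracle describes an
unknown positive multiple of a regular density. Then Lemma \ref{lem:consistent}
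holds for any $g$ of positive integral, with $g/\int g$ in the conclusion. Take
$g=f_*$ on $Q^{2\epsilon}$ and $g=f^*$ elsewhere, sum over $Q$, and let
$\epsilon\downarrow0$ and then $h\downarrow0$. The halting probability on any
density $f$ is at most $\int f_*/\int f^*+o(1)$. The quadtree algorithm of
\cite{DG} attains this ratio, because a trial at $(x,y)$ is accepted if
$y<f_*(x)$, is rejected if $y>f^*(x)$, and almost surely never ends otherwise.
Without the normalization, Riemann integrability is therefore necessary, and that
algorithm has the best possible halting probability as $\epsilon\downarrow0$.
\end{remark}

\section{An allocation algorithm for semicontinuous densities}\label{sect:alloc}

Algorithm \ref{alg:inv} scans entire levels, which on $\DD^\pm_\alpha$ gives
$\PP\{N>M\}=O(M^{-\alpha/d})$. One would rather probe a deep level at a few
random places. Such probes certify nothing about the total mass, but they can
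still be made to yield an exact sample.

Let $\Gamma=\{0,1\}^{\mathbb{N}}$, with the uniform measure and with
coordinatewise addition modulo two. We identify $x\in\Gamma$ with the point of
$[0,1]^d$ whose coordinates receive the digits of $x$ in turn. The first $dk$
digits then determine $Q_k(x)$, and a dyadic cube is viewed as the set of
sequences with a given prefix. Let $v_1,v_2,\ldots$ be independent elements of
$\Gamma$. The first $i-1$ digits of $v_i$ are zero, its $i$-th digit is one, and
the others are fair bits. Let $V_k$ be the span of $v_1,\ldots,v_{dk}$. A
\emph{$k$-block} is a coset of $V_k$. It has $2^{dk}$ points, and for $k\ge1$ it
is the union of $2^d$ different $(k-1)$-blocks, which we call its children.

Every point has one unit of supply. It also has a demand for dyadic cubes, which
grows in stages. The demand of $x$ for $Q$ at stage $k$ is a number
$D_k(x,Q)\ge0$ that is nondecreasing in $k$, depends on finitely many digits of
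$x$, and vanishes outside a finite set of cubes. Put $D_{-1}=0$ and
$\Delta_k=D_k-D_{k-1}$, and let $|\cdot|$ denote summation over $Q$. For a
$k$-block $B$, the available supply and demand are
\[
s^\circ(B)=\sum_{B'}s(B'),\qquad
r^\circ(B,Q)=\sum_{B'}r(B',Q)+\sum_{x\in B}\Delta_k(x,Q),
\]
where $B'$ runs over the children of $B$. For $k=0$, there are no children and we
set $s^\circ(B)=1$. We match as much as possible and keep the rest:
\[
a(B)=\min\big(s^\circ(B),|r^\circ(B)|\big),\qquad s(B)=s^\circ(B)-a(B),
\]
\[
r(B,Q)=r^\circ(B,Q)\Big(1-\frac{a(B)}{|r^\circ(B)|}\Big),
\]
with $0/0=0$. One of $s(B)$ and $|r(B)|$ is zero, and by induction,
\begin{equation}\label{eq:balance}
s(B)-|r(B)|=\sum_{x\in B}\big(1-|D_k(x)|\big).
\end{equation}

\begin{algorithm}[h!]
\caption{Allocation on nested stratified samples}\label{alg:alloc}
\begin{algorithmic}[1]
\STATE Let $X$ be uniform on $\Gamma$.
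\COMMENT{Digits of $X$ and of the $v_i$ are drawn when needed.}
\FOR{$k=0,1,2,\ldots$}
\STATE $B\leftarrow X+V_k$
\STATE With probability $a(B)/s^\circ(B)$, leave the loop.
\ENDFOR
\STATE Choose a cube $Q$ with probability $r^\circ(B,Q)/|r^\circ(B)|$.
\RETURN an $\epsilon$-approximation of a uniform point of $Q$, by bisection
\end{algorithmic}
\end{algorithm}

Let $m\ge0$ be the least integer with $2^{-m}\le2\epsilon$. The last line uses at
most $dm$ bits. It remains to specify the demands, and there are two versions.

In the \emph{lower version}, $\Delta_k(x,\cdot)$ puts the mass
$\ell_{k^2}(x)-\ell_{(k-1)^2}(x)$ on the cube $Q_{k^2}(x)$. For $k=0$, the mass
is $\ell_0(x)$. Thus $|D_k|=\ell_{k^2}$.

In the \emph{upper version}, only cubes $Q$ of level $m$ are in demand. For
$k\ge m$, set $b_k(Q)=1-\int_{Q^c}u_k$, so that
\begin{equation}\label{eq:b}
\mu(Q)-e_k^+\le b_k(Q)\le\mu(Q).
\end{equation}
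Let $\kappa=\kappa(Q)$ be the first $k\ge m$ with $b_k(Q)>0$, or $\infty$ if
there is none. We put $D_k(x,Q)=0$ for $k<\kappa$, and
\begin{equation}\label{eq:upperdemand}
D_k(x,Q)=b_\kappa(Q)+\big(u_\kappa(x)-u_{k^2}(x)\big)\ind_{\{x\notin Q\}}
\qquad\text{for }k\ge\kappa .
\end{equation}
In words, mass that is found to be missing outside $Q$ is credited to $Q$. In
this version, stage $k$ begins with a scan of level $k$.

\begin{theorem}\label{thm:alloc}
Let $f$ be a bounded density on $[0,1]^d$, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] The lower version halts with probability $\int f_*$. If $f\in\DD^-$,
then it solves $f$, and for all $k\ge0$,
\[
\PP\{N>7\cdot2^{dk}\}\le e^-_{k^2}+\sqrt{Ce_k^-2^{-dk}} .
\]
\item[(ii)] If $f\in\DD^+$, then the upper version solves $f$, and for all
$k\ge k_0(f,\epsilon)$,
\[
\PP\{N>7\cdot2^{dk}\}\le2^{dm}\Big(e^+_{k^2}+\sqrt{Ce_k^+2^{-dk}}\Big).
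\]
\item[(iii)] If $f\in\DD^\pm_\alpha$ for some $\alpha>0$, then the corresponding
version has $\EE(T)<\infty$ and
\[
\PP\{N>M\}=O\big(M^{-(d+\alpha)/(2d)}\big)\qquad\text{as }M\to\infty .
\]
For the lower version, the implied constant does not depend on $\epsilon$, and
$\EE(T)\le d\log_2(1/\epsilon)+O(1)$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm must be told which side to use, but it knows neither $\alpha$ nor
any constant attached to $f$. For the upper version, some dependence on
$\epsilon$ is unavoidable (see Appendix \ref{app:cantor}).
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:alloc}]
We begin with two facts that hold for any demands. Condition on the $v_i$. Given
$X+V_k=B$, stage $k$ is reached with probability $s^\circ(B)2^{-dk}$ and passed
with probability $s(B)2^{-dk}$. This follows by induction, because each child of
$B$ is equally likely to contain $X$. By (\ref{eq:balance}),
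\begin{equation}\label{eq:pass}
\PP\{\text{stage $k$ is passed}\}
=\EE\Big(1-2^{-dk}\sum_{x\in X+V_k}|D_k(x)|\Big)^+ .
\end{equation}
Given $B$, the algorithm stops at stage $k$ and chooses $Q$ with probability
$(r^\circ(B,Q)-r(B,Q))2^{-dk}$. If $\rho_k=2^{-dk}\,\EE\,r(X+V_k,Q)$ and
$\rho_{-1}=0$, then the expected value of this probability is
$\rho_{k-1}+\int\Delta_k(x,Q)\,dx-\rho_k$. The sum over $k$ telescopes, and so
\begin{equation}\label{eq:label}
\PP\{Q\text{ is chosen}\}\le\lim_{k\to\infty}\int D_k(x,Q)\,dx .
\end{equation}

To bound (\ref{eq:pass}), expand $\psi=|D_k|$ in Walsh functions, as the finite
sum $\psi(x)=\sum_\xi\hat\psi(\xi)(-1)^{\langle\xi,x\rangle}$. Averaging over
$X+V_k$ retains the terms with $\xi\perp V_k$. The average thus has mean
$\int\psi$ and variance $\sum_{\xi\ne0}\hat\psi(\xi)^2\,\PP\{\xi\perp V_k\}$. Let
$i$ be the position of the last nonzero digit of $\xi$. If $i\le dk$, then
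$\langle\xi,v_i\rangle=1$. If $i>dk$, then
$\langle\xi,v_1\rangle,\ldots,\langle\xi,v_{dk}\rangle$ are independent fair
bits. Hence the variance is at most $2^{-dk}\int(\psi-\psi_0)^2$ for any $\psi_0$
that depends only on the first $dk$ digits. When $\int\psi\le1$, we obtain
\begin{equation}\label{eq:tail}
\PP\{\text{stage $k$ is passed}\}
\le1-\int\psi+\Big(2^{-dk}\int(\psi-\psi_0)^2\Big)^{1/2}.
\end{equation}

In the lower version, take $\psi_0=\ell_k$. Since $0\le\ell_{k^2}-\ell_k\le C$
and $\int(\ell_{k^2}-\ell_k)\le e_k^-$, the right side of (\ref{eq:tail}) is at
most $e^-_{k^2}+(Ce_k^-2^{-dk})^{1/2}$. This tends to $1-\int f_*$. The right
sides of (\ref{eq:label}) add up to $\int f_*$, so equality holds in
(\ref{eq:label}) for every $Q$. A uniform point of the chosen cube therefore has
the possibly defective density
$\ell_0+\sum_{k\ge1}(\ell_{k^2}-\ell_{(k-1)^2})=f_*$. If $f\in\DD^-$, this equals
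$f$ almost everywhere.

In the upper version, $\int D_k(x,Q)\,dx=b_{k^2}(Q)\le\mu(Q)$ for
$k\ge\kappa(Q)$. If $f\in\DD^+$, then by (\ref{eq:b}), $\kappa(Q)$ is finite
whenever $\mu(Q)>0$. Let $k_0$ be the largest of these finitely many values. For
$k\ge k_0$, we have $0\le1-\int\psi\le2^{dm}e^+_{k^2}$. Define $\psi_0$ like
$\psi$, with $u_k$ in place of $u_{k^2}$ in (\ref{eq:upperdemand}). Then
$0\le\psi-\psi_0\le2^{dm}(u_k-u_{k^2})$, and the right side of (\ref{eq:tail}) is
at most the bound in (ii). So the algorithm halts almost surely, and by
(\ref{eq:label}) it chooses each $Q$ with probability exactly $\mu(Q)$.

Next we count the calls. Apart from the scans, one call on $Q_{i^2}(x)$ gives
$|D_i(x)|$, and a second call on $Q_{(i-1)^2}(x)$ gives $|D_{i-1}(x)|$ and
$\Delta_i(x,\cdot)$. By (\ref{eq:balance}), the decision at stage $i$ needs only
$|D_i|$ and $|D_{i-1}|$ on the current block. The decisions up to stage $k$ thus
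cost at most $\sum_{i\le k}2\cdot2^{di}\le4\cdot2^{dk}$ calls.

The final choice of $Q$ is made without computing $r^\circ(B,\cdot)$. We select
either a point $x\in B$, with weight $|\Delta_k(x)|$, or a child $B'$, with
weight $|r(B')|$, which is known from (\ref{eq:balance}). In the first case, we
draw $Q$ in proportion to $\Delta_k(x,\cdot)$. In the second case, we repeat the
procedure in $B'$, which is correct because $r(B',\cdot)$ is proportional to
$r^\circ(B',\cdot)$. This descent visits at most one $i$-block for each $i<k$,
where it needs one new call per point. It costs at most $2^{dk}$ calls in all,
and the scans cost at most $2\cdot2^{dk}$. A run that stops by stage $k$ therefore
makes at most $7\cdot2^{dk}$ calls. This proves (i) and (ii), and the tail bound
in (iii) follows.

Finally, stage $k$ uses the first $dk^2$ digits of $X,v_1,\ldots,v_{dk}$.
Including a possible descent, it makes $O(k+1)$ random choices, each among at most
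$2^{dk+1}$ alternatives. By Knuth and Yao \cite{KY}, each choice costs at most
$dk+3$ bits on average. The expected cost of stage $k$, if it is reached, is thus
$O((k+1)^3)$ bits. On $\DD^\pm_\alpha$, the probability of reaching it decreases
geometrically, and in the lower version it does not depend on $\epsilon$. Adding
the at most $dm$ bits of the bisection completes the proof.
\end{proof}

\section{A lower bound for the number of oracle calls}\label{sect:lower}

We now show that the exponent in Theorem \ref{thm:alloc} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $d\ge1$, $0<\alpha<1$ and $0<\epsilon<1/16$, and fix a sign. For every
$\epsilon$-valid algorithm, there is a density $f\in\DD^\pm_\alpha$ with
$f\le16$ such that
\begin{equation}\label{eq:lower}
\EE\min(N,M)\ge\frac{4^{-d}}{500}\,M^{(d-\alpha)/(2d)}
\qquad\text{for infinitely many integers }M .
\end{equation}
The density is uniform on a closed set for the sign $+$, and on a relatively open
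subset of $[0,1]^d$ for the sign $-$.

Consequently, for $s>0$, there is an algorithm that solves every
$f\in\DD^\pm_\alpha$ with $\EE(N^s)<\infty$ if and only if $s<(d+\alpha)/(2d)$.
In particular, no algorithm for this class has $\EE(N)<\infty$ on all its members.
\end{theorem}

\begin{remark}
The proof gives $e_k^\pm\le c\,2^{-\alpha k}$ with $c$ depending only on $d$ and
$\alpha$. No limit is placed on the number of random bits. By contrast, on
$\DD^-_\alpha\cap\DD^+_\alpha$ the algorithm of \cite{DG} has
$\EE(N)\le4C+\sum_k(e_k^-+e_k^+)<\infty$.
\end{remark}

The hard density is obtained by deleting small pieces from a Cantor set. If the
algorithm is fast, it cannot notice that slightly too few pieces were deleted.
But on such an input the total mass is wrong, and Lemma \ref{lem:consistent}
forbids it to halt with probability close to one.

Let $\delta=\min(1/4,2^{-1/(1-\alpha)})$. Remove $(1/4,3/4)$ from $[0,1]$. At
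step $i\ge2$, remove a central open interval of length $\delta^i$ from each of
the $2^{i-1}$ remaining intervals. The limit $K_1$ has measure between $1/4$ and
$1/2$. Set $K=K_1^d$, so that $4^{-d}\le\lambda(K)\le1/2$, and note that $K$
contains no segment. A \emph{$j$-piece} is the intersection of $K$ with a product
of $d$ intervals that remain after step $j$. We call that product its hull. There
are $2^{dj}$ such pieces, each of measure $2^{-dj}\lambda(K)$, and their hulls are
disjoint cubes of side at most $2^{-j}$.

Let $O=\{x\in[0,1]^d:\ x_1<1/4\text{ or }x_1>3/4\}$. For a closed set
$S\subseteq K$ and $1/2<t\le5/8$, define, according to the sign,
\[
\varphi_{S,t}=H\,\ind_{S\,\cup\,\{1/2\le x_1\le t\}}\quad(\text{sign }+),\qquad
\varphi_{S,t}=H\,\ind_{(O\setminus S)\,\cup\,\{1/2<x_1<t\}}\quad(\text{sign }-).
\]
The constant $H$ is chosen once and for all so that $\varphi_{K,9/16}$ is a
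density. It satisfies $1\le H\le16$. The slab between $1/2$ and $t$ is called the
\emph{reservoir}, and it serves to restore the total mass. Namely, if
$\lambda(K\setminus S)\le\lambda(K)/16$, then
\[
f_S=\varphi_{S,t(S)},\qquad t(S)=\tfrac9{16}\pm\lambda(K\setminus S),
\]
is a density.

The oracle reveals little about these functions. Its answer on $R$ is determined
by $R$ and by three facts:
\begin{equation}\label{eq:facts}
\begin{gathered}
\text{whether $R$ meets $S$, whether $R$ meets the reservoir,}\\
\text{and whether $R$ lies in the reservoir.}
\end{gathered}
\end{equation}
This is clear if $R$ is a point. Otherwise, $R$ is connected and each of its
nonempty relatively open subsets contains a segment. For the sign $+$, it follows
that $R$ lies in the support only if it lies in the reservoir. For the sign $-$,
it follows that $R$ meets $O\setminus S$ if and only if it meets $O$, and that
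$\inf_R\varphi_{S,t}=H$ if and only if $R$ lies in the reservoir or in
$O\setminus S$.

In the next three lemmas, the algorithm is $\epsilon$-valid and $\epsilon<1/16$.

\begin{lemma}\label{lem:deficit}
Let $S\subseteq S'\subseteq K$ be closed sets with
$\lambda(K\setminus S)\le\lambda(K)/16$, and let $w=\lambda(S'\setminus S)$. On
the input $\varphi=\varphi_{S',t(S)}$, the algorithm halts with probability at
most $1-Hw$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:deficit}]
The function $\varphi$ vanishes outside the slabs $Z_1=\{x_1\le1/4\}$,
$Z_2=\{1/2\le x_1\le5/8\}$ and $Z_3=\{x_1\ge3/4\}$ of the unit cube. These are
more than $2\epsilon$ apart. Its integrals $\pi_1,\pi_2,\pi_3$ over them add up to
$1\pm Hw$. As $K$ is nowhere dense, $\varphi_*=0$ and $\varphi^*=H$ almost
everywhere on $S'$. Both $S'\cap Z_1$ and $S'\cap Z_3$ have measure at least $w$.
So for $i\in\{1,3\}$, we can change $\varphi$ on $S'\cap Z_i$ alone and obtain a
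density $g_i$ that lies between $\varphi_*$ and $\varphi^*$ almost everywhere.

Apply Lemma \ref{lem:consistent}(ii). Taking $E$ to be a single point shows that
every output lies in some $Z_i^\epsilon$. The output lies in $Z_2^\epsilon$ with
probability at most $\pi_2$. For the sign $+$, use $g_1$ for $E=Z_1^\epsilon$ and
$g_3$ for $E=Z_3^\epsilon$, which gives the bounds $\pi_1-Hw$ and $\pi_3-Hw$. For
the sign $-$, exchange $g_1$ and $g_3$, which gives the bounds $\pi_1$ and
$\pi_3$. In both cases, the total is $1-Hw$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S$ be a finite union of pieces with $\lambda(K\setminus S)<\lambda(K)/16$,
and let $W\subseteq S$ be finite. For every large enough $j$, with $M=2^{dj}$ and
$q=\lfloor2^{(d-\alpha)j}\rfloor$, one can delete from $S$ a family of $q$
different $j$-pieces, all disjoint from $W$, so that on the resulting density,
\[
\EE\min(N,M)\ge\frac{4^{-d}}{232}\,M^{(d-\alpha)/(2d)} .
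\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Call a $j$-piece a candidate if it lies in $S$ and avoids $W$. Let $n$ be the
number of candidates, and let $\tau=\lfloor\sqrt q\rfloor$. For large $j$, the
set $S$ is a union of $j$-pieces, and
\[
M/2\le n\le M,\qquad q\le n/4,\qquad\tau\le q/4 .
\]
Also, deleting $q$ candidates keeps the total deleted measure below
$\lambda(K)/16$. Let $t$ be the end of the reservoir after such a deletion. It
does not depend on which candidates are deleted.

We compare two random inputs, both with this value of $t$. Under $\PP_0$, a
uniformly random set of $q$ candidates is deleted, and the input is a density.
Under $\PP_1$, a uniformly random set of $q-\tau$ candidates is deleted. By Lemma
\ref{lem:deficit},
\begin{equation}\label{eq:P1}
\PP_1\{\text{the algorithm does not halt}\}\ge\tau\lambda(K)/M .
\end{equation}
Put $\nu=\EE_0\min(N,M)$. It suffices to bound $\nu$ from below.

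We simulate the oracle by probing candidates, where a probe tells whether one
candidate is kept or deleted. By (\ref{eq:facts}), we only have to decide whether
$R$ meets a piece that is kept. If the earlier probes and the pieces that are not
candidates do not settle this, we probe the unexamined candidates that meet $R$,
in a fixed order, until one is found to be kept or none is left. Let $Y$ and $Y'$
count the kept and the deleted candidates found so far. We abort as soon as
$Y\ge n/4$ or $Y'\ge q/2$. Each call increases $Y$ by at most one, so its final
value satisfies $Y\le\min(N,M)$.

Given the random bits and the earlier probes, the next probe finds a deleted
candidate with probability
\[
\theta_0=\frac{q-Y'}{n-Y-Y'}\quad\text{under }\PP_0,\qquad
\theta_1=\frac{q-\tau-Y'}{n-Y-Y'}\quad\text{under }\PP_1 .
\]
As $\theta_0\le2q/n\le1/2$, the final counts satisfy
$\EE_0Y'\le(2q/n)\,\EE_0(Y+Y')$. Therefore
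\[
\EE_0(Y+Y')\le2\nu,\qquad\EE_0Y'\le4q\nu/n .
\]
Let $F$ be the event that the simulation produces no output. On $F$, it aborts or
$N=\infty$. By Markov's inequality,
\[
\PP_0(F)\le\frac{\EE_0Y}{n/4}+\frac{\EE_0Y'}{q/2}+\frac\nu M\le\frac{13\nu}n .
\]

The relative entropy of one probe, in nats, is at most
\[
\frac{(\theta_0-\theta_1)^2}{\theta_1(1-\theta_1)}
=\frac{\tau^2}{(q-\tau-Y')(n-Y-q+\tau)}\le\frac q{(q/4)(n/2)}=\frac8n .
\]
Consider the record that consists of the whole sequence of random bits and the
outcomes of the probes. It determines $F$. By the chain rule, the relative
entropy of its law under $\PP_0$ with respect to its law under $\PP_1$ is at most
$(8/n)\,\EE_0(Y+Y')\le16\nu/n$. Relative entropy dominates the squared Hellinger
distance $\int(\sqrt{d\PP_0}-\sqrt{d\PP_1})^2$, and so
\[
\sqrt{\PP_1(F)}\le\sqrt{\PP_0(F)}+\sqrt{16\nu/n}\le\sqrt{58\nu/n}.
\]
With (\ref{eq:P1}), this gives $\nu\ge n\tau\lambda(K)/(58M)\ge4^{-d}\tau/116$.
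Finally, $\tau\ge\frac12M^{(d-\alpha)/(2d)}$, and some choice of the $q$
candidates does at least as well as the average.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $S\subseteq K$ be closed with $\lambda(K\setminus S)<\lambda(K)/16$, and let
$M$ be a positive integer. There are a finite set $W\subseteq S$ and an $\eta>0$
with the following property. If $S'$ is closed, $W\subseteq S'\subseteq S$ and
$\lambda(S\setminus S')\le\eta$, then the value of $\EE\min(N,M)$ on $f_{S'}$ is
at least half of its value on $f_S$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Consider the event that, on $f_S$, one of the first $M$ calls is made after more
than $b$ bits have been read. It decreases to the empty set as $b\to\infty$. Fix
$b$ so that its contribution to $\EE\min(N,M)$ is at most half of the total.
Outside this event, the first $M$ calls belong to a finite family of rectangles.
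If $f_{S'}$ and $f_S$ give the same answers on this family, then $\min(N,M)$ is
the same for both, outside the event.

It remains to preserve the three facts (\ref{eq:facts}) for finitely many
rectangles $R$. For the first, we put in $W$ one point of $R\cap S$ whenever this
set is nonempty. In passing from $S$ to $S'$, the reservoir is a closed slab that
grows by at most $\eta$ (sign $+$), or an open slab that shrinks by at most $\eta$
(sign $-$). Since each $R$ is compact, the other two facts are unchanged when
$\eta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start with $S_0=K$, $W_0=\emptyset$, $j_0=0$ and $\eta_0=\lambda(K)/16$. Given
$S_r$, $W_r$ and $\eta_r$, apply Lemma \ref{lem:step} with a value $j_{r+1}>j_r$
so large that $2^{-\alpha j_{r+1}}\le\eta_r/2$. This gives a set
$S_{r+1}\supseteq W_r$ with $\lambda(S_r\setminus S_{r+1})\le\eta_r/2$. Then apply
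Lemma \ref{lem:stable} to $S_{r+1}$ and $M_{r+1}=2^{dj_{r+1}}$. We may choose the
resulting pair so that $W_{r+1}\supseteq W_r$ and $\eta_{r+1}\le\eta_r/2$.

The closed set $S=\bigcap_rS_r$ contains every $W_r$, and
$\lambda(S_r\setminus S)\le\eta_r$ for every $r$. Hence $f=f_S$ is a density that
satisfies (\ref{eq:lower}) for $M=M_1,M_2,\ldots$

We must check that $f\in\DD^\pm_\alpha$. Let $h=2^{-k}$, and take all
neighborhoods within the unit cube. If $u_k(x)\ne f(x)$ for the sign $+$, or
$\ell_k(x)\ne f(x)$ for the sign $-$, then $x\in S^h\setminus S$, or $x_1$ is
within $h$ of one of $1/4$, $1/2$, $t(S)$ and $3/4$. Thus
\[
e_k^\pm\le H\Big(8h+\lambda(K^h\setminus K)+\lambda\big(S^h\cap(K\setminus S)\big)\Big).
\]
By the choice of $\delta$,
\[
\lambda(K^h\setminus K)\le d\,\lambda(K_1^h\setminus K_1)
\le2dh+d\sum_{i\ge2}2^{i-1}\min\big(2^{-i/(1-\alpha)},2h\big)=O(h^\alpha).
\]
The hull of a deleted $j$-piece is disjoint from $S$. So a point of that piece
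belongs to $S^h$ only if it is within $h$ of the boundary of the hull. These
points have measure at most $2^{-dj}\min(1,2dh2^j)$. For each $j$, at most
$2^{(d-\alpha)j}$ pieces were deleted, and therefore
\[
\lambda\big(S^h\cap(K\setminus S)\big)
\le\sum_{j\ge1}2^{-\alpha j}\min(1,2dh2^j)=O(h^\alpha),
\]
because $0<\alpha<1$. This proves the first part of the theorem.

Put $\gamma=(d+\alpha)/(2d)<1$. If $s<\gamma$, then Theorem \ref{thm:alloc}
provides the required algorithm. Conversely, an algorithm that solves every member
of $\DD^\pm_\alpha$ is $\epsilon$-valid. Suppose that it has
$\EE(N^\gamma)<\infty$ on the density just constructed. Since
$M^{\gamma-1}\min(N,M)\le N^\gamma$, dominated convergence gives
$\EE\min(N,M)=o(M^{1-\gamma})$, which contradicts (\ref{eq:lower}).
\end{proof}

\section{Conclusion and outlook}

The two guarantees of \cite{DG} have different reach. Almost sure halting, with a
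nearly optimal number of bits, extends exactly to the bounded densities with one
correct Darboux integral. A finite expected number of oracle calls does not
extend, even to uniform densities on open or closed sets whose Riemann sums on the
good side converge at a rate $2^{-\alpha k}$ with $\alpha<1$. We have not
determined the critical moment for $\alpha\ge1$. Our lower bound also leaves out
algorithms that are given the constant in $e_k^\pm=O(2^{-\alpha k})$ and may fail
whenever it is exceeded, since these need not be $\epsilon$-valid.

\appendix

\section{The cost of the Cantor example}\label{app:cantor}

For $0<\delta<1/3$, the example of \cite{DG} is the uniform density $f_\delta$ on
the set $I_\delta\subseteq[0,1]$ that is left when, at each step $i\ge1$, a
central open gap of length $\delta^i$ is removed from each of the $2^{i-1}$
remaining intervals. Theorem \ref{thm:which} shows that it can be generated. It
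cannot be generated cheaply, even by a valid algorithm designed with $f_\delta$ in
mind.

\begin{theorem}\label{thm:cantor}
Let $0<\delta<1/3$. There is a constant $c_\delta>0$ such that for all small
enough $\epsilon$, every halting run of every $\epsilon$-valid algorithm on
$f_\delta$ makes at least $c_\delta\,\epsilon^{-1/\log_2(1/(2\delta))}$ oracle
calls.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:cantor}]
The gaps other than the $2^j-1$ longest have total length
$w_j=\delta(2\delta)^j/(1-2\delta)$. Let $j$ be the largest integer with
$w_j\ge2\epsilon$, and suppose that some run halts with output $y$ after fewer
than $2^j$ calls. Form $\ell$ and $u$ as in Lemma \ref{lem:consistent}(i), from
the intervals of that run and $[0,1]$.

Since $I_\delta$ contains no interval, $\ell=0$ almost everywhere. An interval on
which the supremum is zero lies in a single gap. Hence $u=1/\lambda(I_\delta)$ on
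$I_\delta$ and on all but at most $2^j-1$ gaps, which is a set of measure at least
$\lambda(I_\delta)+2\epsilon$. It follows that there is a density $g\le u$ that
vanishes on $[y-\epsilon,y+\epsilon]$. By Lemma \ref{lem:consistent}(i) with
$E=\{y\}$, the run has probability zero. This is impossible, as it reads finitely
many bits.

Every halting run therefore makes at least $2^j$ calls, and the inequality
$w_{j+1}<2\epsilon$ gives the stated bound.
\end{proof}

\end{document}
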